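\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,amsfonts}
\usepackage[noadjust]{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newtheorem{ndef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Joint Ages of Information of Poisson Sources Sharing an Energy Harvesting Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two or more Poisson sources whose status updates share a bufferless transmitter, powered by Poisson energy harvesting (EH) with a finite battery. For exponential service and no harvesting during service, Abd-Elmagid and Dhillon found the moment generating function (MGF) of the Age of Information (AoI) of one source at a time, and left harvesting during service open. We derive the joint MGF of any set of ages, for any harvesting rate during service and source-dependent service times of finite mean. The result covers non-preemptive service as well as source-agnostic and source-aware preemption. We then prove structural results for a common exponential service time. If nothing is harvested during service, the age vector is stochastically nonincreasing in the battery capacity and the harvesting rate, and the covariance of any two ages lies strictly below its explicit infinite-battery limit. In particular, this covariance is negative under both kinds of preemption. If harvesting continues at full rate during service, each age remains stochastically nonincreasing in the capacity under source-agnostic preemption. Under the other two disciplines, one more unit of capacity raises the average AoI of every source when the capacity is large and the harvesting rate is sufficiently high for that capacity.
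\end{abstract}

\section{Introduction}
In many monitoring applications of the Internet of Things, one transmitter forwards the measurements of several sensors to a destination. The usual measure of their freshness is the AoI \cite{kaul}, which is the time since the newest delivered measurement was taken. When the transmitter lives on harvested energy, the sensors compete for its battery as well as for its server.

This competition makes the ages dependent in two opposite ways. An empty battery lets all the ages grow together, whereas energy spent on one source is denied to the others. Marginal distributions do not say which effect prevails. Nor do they determine the law of the largest age or of a weighted sum of ages, which matter to a destination that fuses measurements. This motivates our study of the joint distribution of the ages for an EH-powered transmitter.

\subsection{Related Work}
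For a transmitter with unlimited energy (a non-EH transmitter), the stochastic hybrid systems (SHS) method gives the average and the MGF of AoI \cite{yateskaul,yates20}. Marginal distributions are also known for multi-source M/G/1/1 queues under several preemption rules \cite{molt22,molt25} and for the Erlang loss system \cite{akar}. The correlation of two ages in the preemptive M/M/1/1 queue was computed in \cite{jiang}, and a joint transform for a pushout server with general service was obtained by Palm calculus in \cite{miyoshi}. The authors of \cite{joint} extended SHS to joint MGFs and solved the resulting equations for a non-EH transmitter with exponential service. They found negative correlation under preemption and, for two sources without preemption, a change of sign at a threshold load.

For an EH-powered transmitter with one source, average age metrics were derived in \cite{farazi,zheng}. The MGF was derived in \cite{single}, both with and without harvesting during service. Threshold scheduling of several sources was studied in \cite{daniel}. The closest work is that of Abd-Elmagid and Dhillon \cite{source}. Their Theorems 4--6 give the marginal MGFs in a multi-source system with exponential service that harvests only while idle. They pose harvesting during service as future work, and observe numerically that more capacity or faster harvesting improves the AoI. To our knowledge, the joint distribution has not been determined for this system. Table \ref{tab:lit} locates our results.

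\begin{table}[t]
\centering
\caption{Distributional Analyses of AoI in Multi-source Systems.}\label{tab:lit}
\begin{tabular}{|l|c|c|c|}\hline
 & Non-EH & EH while idle only & EH also during service\\ \hline
Marginal distribution & \cite{yates20,molt22,molt25,akar} & \cite{source} & This paper\\ \hline
Joint distribution & \cite{miyoshi,joint} & This paper & This paper\\ \hline
\end{tabular}
\end{table}

Several of our tools are borrowed. The use of Palm inversion for joint ages follows \cite{miyoshi}, and the embedded battery chain is that of the classical finite M/G/1 queue \cite{takagi}. The rate symmetry in Proposition \ref{prop:rep} is a form of the interchangeability of exponential servers \cite{weber,cps,chao}, of which we include a short proof. Its effect on a single-source second moment was noticed in \cite{single}. Monotone couplings are standard for tandem queues \cite{tw}. Finally, the mechanism behind Theorem \ref{th:any}(ii) is the known benefit of waiting after a fast delivery \cite{lazy,sun}.

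\subsection{Contributions}
We consider the three disciplines of \cite{source}: last-come-first-served without preemption (LCFS-WP), with source-agnostic preemption (LCFS-PS), and with source-aware preemption (LCFS-SA). Updates and energy packets arrive as Poisson processes.

{\it The joint MGF, with or without harvesting during service.} Theorem \ref{th:joint} gives the joint MGF of any set of ages. It allows any finite capacity, any harvesting rate during service, and source-dependent service times of finite mean. It contains \cite[Theorems 4--6]{source} and settles the case left open there. The capacity enters only as the length of one partial sum.

{\it A sharp covariance bound.} For exponential service and harvesting only while idle, Theorem \ref{th:cov} shows that every finite battery gives a strictly smaller covariance than an infinite one. Hence the ages are negatively correlated under LCFS-PS and LCFS-SA. For LCFS-WP, we find exactly when they are negatively correlated at every capacity.

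{\it When a larger battery helps.} Under the same assumptions, Theorem \ref{th:mono} proves the monotonicity observed in \cite{source}, in the stochastic order of the whole age vector, and bounds the loss due to a finite battery. For exponential service with full-rate harvesting during service, Theorem \ref{th:any} shows that each age is still monotone in the capacity under LCFS-PS. Under LCFS-WP and LCFS-SA, even the average can increase.

\section{System Model}
\subsection{Network Model}
A transmitter with one server and no waiting room serves $N\ge2$ sources, indexed by $[N]=\{1,\dots,N\}$. Source $i$ generates updates as a Poisson process of rate $\lambda_i>0$. Let $\lambda=\sum_i\lambda_i$ and $p_i=\lambda_i/\lambda$. Service times of source $i$ are i.i.d. and positive, with finite mean and Laplace transform $\phi_i$. We speak of {\it exponential service} when all sources have exponential service times with a common rate $\mu$. In that case, $\rho=\lambda/\mu$ and $\beta=\eta/\mu$, where $\eta$ is defined next.

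Energy packets arrive at Poisson rate $\eta>0$ while the server is idle and $\eta'\ge0$ while it is busy. The battery holds at most $B\ge1$ packets, and any excess is lost. As in \cite{source}, one energy packet is removed at each delivery, so preemption costs no extra energy. All arrival processes and service times are independent. The model of \cite{source} is exponential service with $\eta'=0$, and the case it leaves open is $\eta'=\eta$.

\begin{ndef}
The AoI $\Delta_i(t)$ is $t$ minus the generation time of the newest update of source $i$ delivered by time $t$. The vector $\bD=(\Delta_1,\dots,\Delta_N)$ has the stationary law of these processes. The joint MGF of $K\subseteq[N]$ is $M_K(\mathbf s)=\E\exp(\sum_{i\in K}s_i\Delta_i)$.
\end{ndef}

A random vector is {\it stochastically nonincreasing} in a parameter if the expectation of every coordinatewise nondecreasing function of it is nonincreasing in that parameter.

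\subsection{Queueing Disciplines Considered in this Paper}
An update that finds the server idle starts service if the battery is nonempty, and is lost otherwise. The disciplines differ when the server is busy. Let $\theta_i$ denote the rate at which an update of source $i$ in service is preempted.
\begin{itemize}
\item {\it LCFS-WP}: The arriving update is lost, so $\theta_i=0$.
\item {\it LCFS-PS}: The arriving update replaces the one in service, so $\theta_i=\lambda$.
\item {\it LCFS-SA}: The arriving update replaces the one in service if their sources agree, and is lost otherwise, so $\theta_i=\lambda_i$.
\end{itemize}

\section{Problem Statement and Solution Approach}
We seek $M_K(-\mathbf s)$ for positive $s_i$, which determines the joint law. To this end, we cut time into cycles at deliveries. Let $Q\in\{0,\dots,B-1\}$ be the battery level at the start of a cycle. The cycle has three parts:
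\begin{itemize}
\item a wait $W$ for energy, which is exponential of rate $\eta$ if $Q=0$ and zero otherwise;
\item a wait $X$ for an update, which is exponential of rate $\lambda$;
\item a busy period of length $S$, which delivers an update of source $J$ and age $T$.
\end{itemize}
Let $L$ count the energy packets arriving during $X$ and $S$, including lost ones. The vectors $(X,S,T,J,L)$ are i.i.d. over cycles, and each is independent of its $W$ and of the past. The next cycle starts at level
\begin{equation}\label{eq:Q}
Q'=\min\{(Q-1)^++L,\;B-1\}.
\end{equation}
This finite chain is irreducible and aperiodic. Taking the sequence of cycles to be stationary, the Palm inversion formula \cite{bb} states that, for $\psi\ge0$,
\begin{equation}\label{eq:palm}
\E\psi(\bD)=\frac{\E\int_0^{W+X+S}\psi(\bD^++t\mathbf 1)\,dt}{\E[W+X+S]},
\end{equation}
where $\bD^+$ is the age vector at the start of the cycle. The discipline matters only through $g_i(u,v)=\E[e^{-uS-vT};J=i]$, which the following standard computation provides.

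\begin{prop}\label{prop:g}
We have $g_i^{\rm WP}(u,v)=p_i\phi_i(u+v)$ and
\begin{equation}
g_i^{\rm PS}(u,v)=\frac{p_i(u+\lambda)\phi_i(u+v+\lambda)}{u+\sum_j\lambda_j\phi_j(u+\lambda)},\qquad
g_i^{\rm SA}(u,v)=\frac{p_i(u+\lambda_i)\phi_i(u+v+\lambda_i)}{u+\lambda_i\phi_i(u+\lambda_i)}.
\end{equation}
For exponential service, all three become
\begin{equation}\label{eq:gexp}
g_i(u,v)=p_i\,\frac{\mu}{\mu+u}\,\frac{\mu+\theta_i+u}{\mu+\theta_i+u+v}.
\end{equation}
Equivalently, $S$ is exponential of rate $\mu$, $J$ is independent of $S$ with law $(p_i)$, and $T=\min\{S,E/\theta_J\}$ for an independent unit exponential $E$, where $E/0=\infty$.
\end{prop}
\begin{IEEEproof}
A service attempt of source $j$ exposed to preemption at rate $\theta$ contributes $\theta(1-\phi_j(u+\theta))/(u+\theta)$ if it is preempted, and $\phi_j(u+v+\theta)$ if it completes. Successive attempts have independent sources under LCFS-PS and the same source under LCFS-SA. Summing the geometric series gives the formulas, and substituting $\phi_j(u)=\mu/(\mu+u)$ gives (\ref{eq:gexp}).
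\end{IEEEproof}

Given $X$ and $S$, the count $L$ is Poisson with mean $\eta X+\eta'S$. Therefore
\begin{equation}\label{eq:a}
a_i(x;u,v):=\E[x^Le^{-u(X+S)-vT};J=i]=\frac{\lambda\,g_i(u+\eta'(1-x),v)}{\lambda+u+\eta(1-x)}.
\end{equation}
We also write $a(u)=\sum_ia_i(1;u,0)=\E e^{-u(X+S)}$.

\section{The Joint MGF of AoI for the Considered Queueing Disciplines}
\subsection{An Arbitrary Set of Sources}
Fix a nonempty $K\subseteq[N]$ and $s_i>0$ for $i\in K$, and put $s_H=\sum_{i\in H}s_i$. Matrices and row vectors are indexed by the sets $H\subseteq K$ with $H\ne[N]$. Let $\Omega$ be diagonal with entries $\Omega_H=\eta/(\eta+s_H)$. Let the only nonzero entries of $A(x)$ be
\begin{equation}\label{eq:A}
A_{H,H}(x)=\sum_{j\in[N]\setminus H}a_j(x;s_H,0),\qquad
A_{H\setminus i,H}(x)=a_i(x;s_{H\setminus i},s_i)\quad(i\in H).
\end{equation}
The matrix $A(0)$ is triangular with positive diagonal, so
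\begin{equation}
V(x)=(I-x\Omega)\,(A(x)-xI)^{-1}
\end{equation}
is analytic at $0$. It does not depend on $B$. With $[x^k]$ denoting a Taylor coefficient, define
\begin{equation}\label{eq:U}
U=\begin{cases}\Omega,&B=1,\\ \sum_{k=0}^{B-2}[x^k]V(x),&B\ge2,\end{cases}
\qquad C=U(I-A(1))+I-\Omega .
\end{equation}

\begin{theorem}\label{th:joint}
Under each of the three disciplines, for every $B\ge1$ and $\eta'\ge0$,
\begin{equation}\label{eq:joint}
M_K(-\mathbf s)=\frac{b_K\,\dfrac{1-a(s_K)}{s_K}+\dfrac{c_K}{\eta+s_K}}{\dfrac1\lambda+\E S+\dfrac{c_\emptyset}{\eta}},
\end{equation}
where $b=cU$, $c_\emptyset=1/U_{\emptyset,\emptyset}$, and, for $H\neq\emptyset$,
\begin{equation}\label{eq:c}
c_H=c_\emptyset\sum_{n\ge1}\;\sum_{\emptyset=H_0\subsetneq\cdots\subsetneq H_n=H}(-1)^n\prod_{l=1}^n\frac{C_{H_{l-1},H_l}}{C_{H_l,H_l}}.
\end{equation}
All the denominators are positive. If $K=[N]$, the two entries not defined above are
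\begin{equation}\label{eq:full}
c_K=\begin{cases}F,&B=1,\\ \sum_i\big(cA(0)^{-1}\big)_{K\setminus i}\,a_i(0;s_{K\setminus i},s_i),&B\ge2,\end{cases}
\qquad b_K=F-\frac{s_Kc_K}{\eta+s_K},
\end{equation}
where $F=\sum_ib_{K\setminus i}\,a_i(1;s_{K\setminus i},s_i)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:joint}.
\end{IEEEproof}

\begin{remark}
For exponential service, the sum in (\ref{eq:U}) has a closed form. The entries of $V$ are then rational. Each pole either is a zero of a linear denominator in (\ref{eq:a}) and (\ref{eq:gexp}), or solves
\[
x\,(\lambda+s_H+\eta-\eta x)(\mu+s_H+\eta'-\eta'x)=\mu\textstyle\sum_{j\notin H}\lambda_j
\]
for some $H$. This equation is quadratic if $\eta'=0$ and cubic otherwise. A partial fraction $(x-x_0)^{-1}$ contributes $(x_0^{1-B}-1)/(x_0-1)$ to $U$, read as $1-B$ at $x_0=1$. Repeated poles are handled by differentiating in $x_0$. Thus the number of terms in (\ref{eq:joint}) does not grow with $B$.
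\end{remark}

\subsection{A Single Source of Interest}
For $K=\{i\}$ and $s_i=s$, abbreviate $U_0=U_{\emptyset,\emptyset}$, $U_1=U_{K,K}$ and $U_2=-U_{\emptyset,K}$. For exponential service, set
\[
\kappa_i=\frac1{\mu+\theta_i}-\frac1{\mu+\lambda},\qquad \bar\Delta_i=\frac{\lambda+\mu}{\lambda_i\mu}+\kappa_i .
\]
Here $\bar\Delta_i$ is the average AoI with a non-EH transmitter \cite[Corollaries 2, 4 and 5]{source}.

\begin{cor}\label{cor:marg}
Assume exponential service, $B\ge2$ and $\eta'\ge0$. The battery is empty with probability $P_0=[1+\eta(\lambda^{-1}+\mu^{-1})U_0]^{-1}$, and
\begin{equation}\label{eq:w}
w(s):=\E[e^{-s\Delta_i}\mid\text{battery empty}]=\frac{\eta\,[U_0\gamma(s)+U_2d(s)]}{s+(\eta+s)U_1d(s)},
\end{equation}
where $\gamma(s)=p_i(\mu+\theta_i)/(\mu+\theta_i+s)$ and $d(s)=1-(1-p_i)a(s)$. Moreover,
\begin{align}
M_{\{i\}}(-s)&=\frac{\lambda_i\mu}{s^2+(\lambda+\mu)s+\lambda_i\mu}\left[(1-P_0)\frac{(\mu+\theta_i)(\lambda+\mu+s)}{(\lambda+\mu)(\mu+\theta_i+s)}+P_0w(s)\right],\label{eq:marg}\\
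\E\Delta_i&=\bar\Delta_i+P_0\,(-w'(0)-\kappa_i).\label{eq:mean}
\end{align}
\end{cor}
\begin{IEEEproof}
Let $1/r$ be the denominator of (\ref{eq:joint}), which is the mean cycle length. The battery is empty exactly during $W$, so $P_0=rc_\emptyset/\eta$ and $P_0w=rc_K/(\eta+s)$. Since $C_{\emptyset,K}=-U_0\gamma-U_2d$ and $C_{K,K}=U_1d+s/(\eta+s)$, (\ref{eq:c}) gives (\ref{eq:w}). The equation $(cC)_K=0$ reads $rb_Kd=r\gamma-sP_0w$. Hence (\ref{eq:joint}) equals $[r\gamma(1-a)/s+p_iaP_0w]/d$. Substituting $r=(1-P_0)\lambda\mu/(\lambda+\mu)$ and $a=\lambda\mu/((\lambda+s)(\mu+s))$ gives (\ref{eq:marg}). Differentiating at $0$ gives (\ref{eq:mean}).
\end{IEEEproof}

For $\eta'=0$, the choices $\theta_i=0,\lambda,\lambda_i$ in (\ref{eq:marg}) recover Theorems 4, 5 and 6 of \cite{source}. The quantities $\bar\pi_1$ and $\bar v^{s}_{10}$ there correspond to $P_0$ and $P_0w$, after reversing the sign of $s$.

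\section{Monotonicity and Correlation of the Ages}
Service is exponential throughout this section.

\subsection{Harvesting Only While the Server is Idle}
Let $\eta'=0$ and delete the busy periods from the time axis. The number of free battery slots becomes a birth--death chain $h(t)$ on $\{0,\dots,B\}$, with up rate $\lambda$, down rate $\eta$, and stationary law $\pi_h\propto(\lambda/\eta)^h$. Call its down jumps {\it ticks}, and let $t_1<t_2<\cdots$ be their times. The law of the chain just after a typical tick is $\pi^0=\pi(\cdot\mid h<B)$. Put $\nu=\min\{\lambda,\eta\}$ and $q=\nu/\max\{\lambda,\eta\}$. The mean spacing of ticks is
\begin{equation}
m=\frac1{\eta(1-\pi_0)}=\frac{1+\varepsilon_B}{\nu},\qquad \varepsilon_B=\frac{q^B}{1+q+\cdots+q^{B-1}}\le\min\{q^B,1/B\}.
\end{equation}
Let $\alpha=m/(m+1/\mu)$, and define $(\tau_1,\tau_2,\dots)$ as a mixture of two branches. With probability $\alpha$, it is $(t_1,t_2,\dots)$ with $h(0)\sim\pi$. Otherwise, it is $(0,t_1,t_2,\dots)$ with $h(0)\sim\pi^0$.

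\begin{prop}\label{prop:rep}
Assume exponential service and $\eta'=0$. Let $(S_n,T_n,J_n)_{n\ge0}$ be i.i.d. busy periods independent of $(\tau_n)$, and let $G_i=\min\{n\ge1:J_n=i\}$. Then $\bD$ has the law of
\begin{equation}\label{eq:rep}
\Big(\tau_{G_i}+\sum_{n=0}^{G_i-1}S_n+T_{G_i}\Big)_{i\in[N]}.
\end{equation}
Exchanging $\lambda$ and $\eta$ leaves $m$ and the law of each branch of $(\tau_n)$ unchanged.
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:rep}.
\end{IEEEproof}

Let $(\tau_n^\infty)$ list the points of a Poisson process of rate $\nu$, with an extra point placed at $0$ independently with probability $\nu/(\nu+\mu)$. Let $\bD^\infty$ be (\ref{eq:rep}) with $\tau^\infty$ in place of $\tau$.

\begin{theorem}\label{th:mono}
Assume exponential service and $\eta'=0$. Under each discipline, $\bD$ is stochastically nonincreasing in $B$, in $\eta$, and in $\lambda$ for fixed $(p_i)$. There is a coupling with $\bD\ge\bD^\infty$ and
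\begin{equation}\label{eq:gap}
\E[\Delta_i-\Delta_i^\infty]\le\frac{\varepsilon_B}{\nu p_i},\qquad i\in[N].
\end{equation}
As $B\to\infty$, $\bD$ converges to $\bD^\infty$ in law and in all moments. The limit is the age vector of the non-EH transmitter if and only if $\eta\ge\lambda$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:mono}.
\end{IEEEproof}

The next theorem compares the two effects described in the Introduction.

\begin{theorem}\label{th:cov}
Assume exponential service and $\eta'=0$. Let $i\ne j$ and $p=p_i+p_j$. Under each discipline and for every finite $B$,
\begin{equation}\label{eq:cov}
\Cov(\Delta_i,\Delta_j)<\Gamma_{ij}:=\frac1p\left[\frac{p_i}{(\mu+\theta_i)^2}+\frac{p_j}{(\mu+\theta_j)^2}-\frac{2}{\mu\nu}\right]-\frac1{(\mu+\nu)^2}.
\end{equation}
The bound is sharp: the covariance tends to $\Gamma_{ij}$ as $B\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:cov}.
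\end{IEEEproof}

\begin{cor}\label{cor:sign}
In the setting of Theorem \ref{th:cov}, the covariance is less than $-2/(\mu\nu p)$ under LCFS-PS and less than $-3/(2\mu\nu p)$ under LCFS-SA. Under LCFS-WP, it is negative for every $B$ if and only if $y=\min\{\rho,\beta\}$ satisfies
\begin{equation}\label{eq:thr}
\frac{2}{py}+\frac1{(1+y)^2}\ge1 .
\end{equation}
Otherwise, it is positive for all large $B$.
\end{cor}
\begin{IEEEproof}
For LCFS-PS, use $\nu\le\lambda$ in (\ref{eq:cov}). For LCFS-SA, use $p_i/(\mu+\lambda_i)^2\le1/(4\mu\lambda)\le1/(4\mu\nu)$. For LCFS-WP, (\ref{eq:thr}) is the condition $\Gamma_{ij}\le0$.
\end{IEEEproof}

\begin{remark}
For $N=2$, (\ref{eq:thr}) reads $y^3-4y-2\le0$, so the threshold is $y\approx2.214$. When $\eta\ge\lambda$, $\Gamma_{ij}$ is the non-EH covariance, and we recover the sign pattern found in \cite{joint}. Since $\Gamma_{ij}$ increases with $\nu$, the covariance in Theorem \ref{th:cov} is below its non-EH value for all $\eta$ and $B$.
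\end{remark}

\subsection{Harvesting at All Times}
When $\eta'=\eta$, short busy periods collect little energy. The battery therefore tends to empty after a run of fast deliveries, which is when a pause can be useful. This can reverse the conclusion of Theorem \ref{th:mono}. We write $\Delta_i^{(B)}$ to display the capacity.

\begin{theorem}\label{th:any}
Assume exponential service and $\eta'=\eta$, and fix $\lambda_1,\dots,\lambda_N$ and $\mu$.
\begin{enumerate}
\item[(i)] Under LCFS-PS, each $\Delta_i^{(B)}$ is stochastically nonincreasing in $B$, for every $\eta$.
\item[(ii)] Under LCFS-WP or LCFS-SA, let $B\ge2$ satisfy
\begin{equation}\label{eq:cond}
(1-p_i)^{B-1}\left[\frac1{\mu+\theta_i}+\frac{1-p_i}{p_i}\Big(\frac1\lambda+\frac1\mu\Big)\right]<\kappa_i .
\end{equation}
Then $\E\Delta_i^{(B)}<\E\Delta_i^{(B+1)}<\bar\Delta_i$ for all sufficiently large $\eta$.
\end{enumerate}
\end{theorem}
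\begin{IEEEproof}
See Appendix \ref{app:any}.
\end{IEEEproof}

\begin{remark}
Under LCFS-WP and LCFS-SA we have $\kappa_i>0$, so (\ref{eq:cond}) holds for all sources at once when $B$ is large. For example, under LCFS-WP with $N=2$ and $\lambda_1=\lambda_2=2\mu$, it holds for $B\ge3$. The result is qualitative: by (\ref{eq:mean}), the gain over the non-EH transmitter is at most $P_0\kappa_i$.
\end{remark}

\section{Numerical Results}
We take $N=2$, $\lambda_1=\lambda_2=1/2$, $\eta=1$, and exponential service with $\mu=1$. All values are evaluations of exact expressions. For LCFS-WP and $B=2$, Theorem \ref{th:joint} gives $\E e^{-\Delta_1-\Delta_2}=19/2970$ when $\eta'=0$ and $25/3159$ when $\eta'=1$. The first value also follows, by a separate calculation, from (\ref{eq:rep}). The corresponding values of $\E e^{-\Delta_1}$ are $79/880$ and $23/234$, and the former agrees with \cite[Theorem 4]{source}.

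Table \ref{tab:num} lists moments computed from (\ref{eq:rep}) for $\eta'=0$. The averages agree with \cite[Theorems 1--3]{source}. The covariances show that a small battery changes the dependence considerably: at $B=1$, their magnitude is more than three times the non-EH value.

\begin{table}[t]
\centering
\caption{Average AoI and Covariance for $\eta'=0$.}\label{tab:num}
\begin{tabular}{|c|ccc|ccc|}\hline
 &\multicolumn{3}{c|}{$\E\Delta_1$}&\multicolumn{3}{c|}{$\Cov(\Delta_1,\Delta_2)$}\\
$B$&WP&SA&PS&WP&SA&PS\\ \hline
$1$&$6.000$&$5.667$&$5.500$&$-5.3333$&$-5.8889$&$-6.0833$\\
$2$&$5.250$&$4.917$&$4.750$&$-2.7625$&$-3.3181$&$-3.5125$\\
$\infty$&$4.500$&$4.167$&$4.000$&$-1.2500$&$-1.8056$&$-2.0000$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
This paper derived the joint MGF of the ages of Poisson sources sharing an EH-powered transmitter, under three disciplines and for any harvesting rate during service. For exponential service with harvesting only while idle, more capacity improves the whole age vector, and a finite battery lowers every pairwise covariance. For exponential service with harvesting at all times, LCFS-PS is the only one of the three disciplines under which more capacity never increases the average AoI. We have not determined the sign of the covariance for $\eta'>0$ in general, although Theorem \ref{th:joint} allows it to be computed for given parameters.

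\appendix
\subsection{Proof of Theorem \ref{th:joint}}\label{app:joint}
For $H\subseteq K$, let $Y_H=\exp(-\sum_{i\in H}s_i\Delta_i^+)$ and define the polynomials
\[
f_H(x)=\E[x^QY_H],\qquad \hat f_H(x)=\E[x^{(Q-1)^+}Y_He^{-s_HW}].
\]
Put $c_H=f_H(0)$ and $b_H=\hat f_H(1)$. In (\ref{eq:palm}), split the integral as
\[
\int_0^{W+X+S}e^{-s_Kt}dt=\frac{1-e^{-s_KW}}{s_K}+e^{-s_KW}\,\frac{1-e^{-s_K(X+S)}}{s_K}.
\]
Multiplying by $Y_K$, taking expectations, and using $\E W=c_\emptyset/\eta$ gives (\ref{eq:joint}). It remains to show that $b$ and $c$ have the stated values.

Separating $Q=0$ from $Q\ge1$ gives
\begin{equation}\label{eq:f1}
f_H(x)=x\hat f_H(x)+c_H(1-x\Omega_H).
\end{equation}
Let $Y'_H$ be the value of $Y_H$ at the start of the next cycle. It equals $Y_He^{-s_H(W+X+S)}$ if $J\notin H$, and $Y_{H\setminus i}e^{-s_{H\setminus i}(W+X+S)-s_iT}$ if $J=i\in H$. By independence,
\[
\E[x^{(Q-1)^++L}Y'_H]=(\hat f(x)A(x))_H .
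\]
The truncation in (\ref{eq:Q}) changes neither the coefficients of degree below $B-1$ nor the value at $x=1$. Stationarity thus yields
\begin{equation}\label{eq:f2}
f(x)\equiv\hat f(x)A(x)\pmod{x^{B-1}},\qquad f(1)=bA(1).
\end{equation}
Column $H$ involves only subsets of $H$, so these equations are closed on the sets $H\ne[N]$.

If $B\ge2$, (\ref{eq:f1}) and (\ref{eq:f2}) give $\hat f(x)(A(x)-xI)\equiv c(I-x\Omega)$, that is, $\hat f(x)\equiv cV(x)$ modulo $x^{B-1}$. Since $\hat f$ has degree at most $B-2$, we get $b=cU$. If $B=1$, then $Q=0$ and $b=c\Omega=cU$ again. In particular, $1=b_\emptyset=c_\emptyset U_{\emptyset,\emptyset}$. At $x=1$, the same equations give $b+c(I-\Omega)=bA(1)$, which is $cC=0$. The entry $C_{G,H}$ vanishes unless $G\subseteq H$, so
\begin{equation}\label{eq:tri}
c_HC_{H,H}=-\sum_{G\subsetneq H}c_GC_{G,H}.
\end{equation}

To check positivity, write $A_{H,H}(x)=\sum_ke_kx^k$, where $e_k\ge0$, $e_0>0$ and $\sum_ke_k\le1$. Then
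\[
\frac{A_{H,H}(x)-x}{1-x}=e_0-\sum_{k\ge1}(1-e_0-\cdots-e_k)x^k .
\]
The reciprocal of this series has nonnegative coefficients, as does $(1-x\Omega_H)/(1-x)$. Their product is $V_{H,H}$, and its constant term is positive. Hence $U_{H,H}>0$, and $C_{H,H}\ge1-\Omega_H>0$ for $H\ne\emptyset$. Iterating (\ref{eq:tri}) gives (\ref{eq:c}).

Finally, (\ref{eq:f1}) and the column $H=[N]$ of (\ref{eq:f2}) remain valid when $K=[N]$, with the diagonal entry in (\ref{eq:A}) equal to zero. Thus $f_K(1)=F$. If $B=1$, then $c_K=f_K(1)$. If $B\ge2$, evaluate (\ref{eq:f2}) at $x=0$ and use $\hat f(0)=cA(0)^{-1}$ on the proper subsets. Then (\ref{eq:f1}) at $x=1$ gives $b_K$, which proves (\ref{eq:full}). \hfill\IEEEQED

\subsection{Proof of Proposition \ref{prop:rep}}\label{app:rep}
Number the cycles backwards, giving the current one index $0$, and let $I_n$ be the idle part of cycle $n$. At time $t$ into cycle $0$, the age of source $i$ is
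\[
t+\sum_{n=1}^{G_i-1}(I_n+S_n)+T_{G_i}.
\]
Since $\eta'=0$, the sequence $(I_n)$ is independent of all the busy periods. It consists of the spacings between up jumps of $h$, read backwards. By reversibility, it has the law of the stationary sequence of tick spacings, read forwards.

Let $\Psi(t)$ be a nonnegative function of the age vector at time $t$. The exponential variable $S_0$ is independent of $\Psi$ and $I_0$, so
\[
\E\int_0^{S_0+I_0}\Psi(t)\,dt=\frac1\mu\,\E\Psi(S_0)+\E\int_0^{I_0}\Psi(S_0+t)\,dt .
\]
Divide by the mean cycle length $m+1/\mu$. The first term has weight $1-\alpha$ and corresponds to $\tau_n=I_1+\cdots+I_{n-1}$, which is the second branch. The other term has weight $\alpha$ and corresponds to $\tau_n=t+I_1+\cdots+I_{n-1}$. By Palm inversion for the tick process, this is the first branch. This proves (\ref{eq:rep}).

For the symmetry, let $\mathcal G$ be the generator of $h$, and let $(Df)(h)=\eta f(h-1)1\{h\ge1\}$. The functions $u_j(h)=\eta^j1\{h\ge j\}$, $0\le j\le B$, form a basis. With $u_{B+1}=0$,
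\[
Du_j=u_{j+1},\qquad \mathcal Gu_0=0,\qquad \mathcal Gu_j=\lambda\eta\,u_{j-1}-(\lambda+\eta)u_j+u_{j+1}\quad(1\le j\le B).
\]
In this basis, both operators are unchanged when $\lambda$ and $\eta$ are exchanged. So is the functional $\pi$, because it is determined by $\pi\mathcal G=0$ and $\pi u_0=1$. The same follows for $1/m=\pi Du_0$ and $\pi^0=m\pi D$. From $\pi$, the first $n$ spacings have density
\[
\pi e^{(\mathcal G-D)x_1}D\cdots e^{(\mathcal G-D)x_n}Du_0,
\]
and likewise from $\pi^0$. These densities are therefore unchanged too. \hfill\IEEEQED

\subsection{Two Auxiliary Lemmas}
\begin{lemma}\label{lem:couple}
Consider integer counters $\mathbf n=(n_l)$ with independent Poisson clocks. At a ring of clock $l$, $n_l$ increases by one if and only if $n_l<F_l(\mathbf n)$, where $F_l$ is nondecreasing. Let a second such system have functions $F'_l\ge F_l$, and let its clock $l$ ring whenever clock $l$ of the first does. If $\mathbf n(0)\le\mathbf n'(0)$, then $\mathbf n(t)\le\mathbf n'(t)$ for all $t$.
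\end{lemma}
\begin{IEEEproof}
If $n_l$ increases while $n_l=n'_l$, then $n'_l<F_l(\mathbf n)\le F'_l(\mathbf n')$, so $n'_l$ increases too.
\end{IEEEproof}

The chain $h$ is the difference $k-n$ of two such counters:
\begin{equation}\label{eq:counters}
n\text{ increases at rate }\eta\text{ if }n<k,\qquad k\text{ increases at rate }\lambda\text{ if }k<n+B.
\end{equation}
Starting from $(n,k)=(0,h)$ shows that the number of ticks in $[0,t]$ is stochastically nondecreasing in $h(0)$. Starting from $(-h,0)$ shows that the number of up jumps is stochastically nonincreasing in $h(0)$. We also have $\tau_j=\inf\{t\ge0:n(t)\ge j\}$, where the first branch starts from $(0,k)$ with $k\sim\pi$, and the second from $(1,k)$ with $k\sim\pi(\cdot\mid k\ge1)$.

Now mark each tick independently with probability $p\in(0,1]$. Let $z(p)$ be the mean time of the first mark when $h(0)\sim\pi$. When $h(0)\sim\pi^0$, this mean is $m/p$. Hence the first marked point of $(\tau_n)$ has mean
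\begin{equation}\label{eq:zeta}
\zeta(p)=\sum_{n\ge0}(1-p)^n\E[\tau_{n+1}-\tau_n]=\alpha z(p)+(1-\alpha)\Big(\frac mp-m\Big),\qquad\tau_0:=0.
\end{equation}

\begin{lemma}\label{lem:z}
(a) The function $pz(p)$ is nonincreasing and takes values in $[1/\nu,m]$. Also, $z(p)\ge m/p-m$.

(b) Give the ticks i.i.d. labels, equal to $1$ and $2$ with probabilities $p_1$ and $p_2$. Let $Z_l$ be the time of the first tick with label $l$. Then
\[
\E_\pi[Z_1Z_2]\le z(p_1)z(p_2),\qquad \E_{\pi^0}[Z_1Z_2]\le\frac{m^2}{p_1p_2}.
\]
\end{lemma}
\begin{IEEEproof}
(a) Let $h_0\sim\pi$, and let $h_n$ be the state just after tick $n$. The kernel $R$ of this chain sends $h$ to $\min\{(h-1)^++L',B-1\}$, where $L'$ is an independent geometric variable. So $R$ is stochastically monotone, and $\pi^0R=\pi^0$. The law $\pi$ is a mixture of $\pi^0$ and the point mass at the largest state $B$. Hence $\pi^0\le_{\rm st}\pi R\le_{\rm st}\pi$, and by iteration $\pi^0\le_{\rm st}\pi R^{n+1}\le_{\rm st}\pi R^n$. With $t_0=0$, the mean spacings
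\[
\iota_n=\E_\pi[t_{n+1}-t_n]=\frac1\eta+\frac{\PP(h_n=0)}{\lambda}
\]
are therefore nondecreasing and lie in $[1/\eta,m]$. Their geometric average $pz(p)=\sum_np(1-p)^n\iota_n$ is thus nonincreasing in $p$ and lies in the same interval. The symmetry in Proposition \ref{prop:rep} gives $pz(p)\ge1/\lambda$ as well.

The initial state of the second branch dominates that of the first. By Lemma \ref{lem:couple}, its points can be coupled to come no later, so $m/p-m\le z(p)$.

(b) Let $p=p_1+p_2$, $Z=\min\{Z_1,Z_2\}$, and $y(h)=\E_h[Z_1+Z_2]$. The function $y$ is nonincreasing. Since $Z_1Z_2=\int_0^Z(Z_1+Z_2-2t)\,dt$, the Markov property gives, for any initial law,
\[
\E[Z_1Z_2]=\sum_ho(h)y(h),\qquad o(h)=\int_0^\infty\PP(Z>t,\,h(t)=h)\,dt .
\]
From $\pi$, reversibility gives $o(h)/\pi_h=\int_0^\infty\E_h[(1-p)^{N_\uparrow(t)}]\,dt$, where $N_\uparrow(t)$ counts up jumps in $[0,t]$. This ratio is nondecreasing in $h$, and $\sum_ho(h)=z(p)$. Chebyshev's inequality for oppositely ordered functions yields
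\[
\E_\pi[Z_1Z_2]\le z(p)\,[z(p_1)+z(p_2)].
\]
By (a), $z(p)/z(p_l)\le p_l/p$. Adding over $l=1,2$ shows that the right side is at most $z(p_1)z(p_2)$.

From $\pi^0$, we have $o=\pi^0(pD-\mathcal G)^{-1}=(m/p)\pi$, because $\pi(pD-\mathcal G)=(p/m)\pi^0$. Hence $\E_{\pi^0}[Z_1Z_2]=(m/p)[z(p_1)+z(p_2)]$. The claim follows from $z(p_l)\le m/p_l$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:mono}}\label{app:mono}
Generate $(\tau_n)$ from the counters (\ref{eq:counters}). Since $(1-\alpha)/(1-\pi_0)=\alpha\beta$, their initial law is
\[
\PP(n(0)=n,\;k(0)=k)=\alpha\beta^n\pi_k,\qquad n\in\{0,1\},\quad n\le k\le B.
\]
Thus $k(0)$ has weights $(1+\beta1\{k\ge1\})(\lambda/\eta)^k$ on $\{0,\dots,B\}$. This law increases with $B$ and $\lambda$ in the likelihood ratio order. Moreover, $n(0)$ is $1\{k(0)\ge1\}$ times an independent Bernoulli variable of mean $\beta/(1+\beta)$. The initial states can therefore be ordered when $B$ or $\lambda$ increases.

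By Lemma \ref{lem:couple}, all the $\tau_n$ then weakly decrease together. By the symmetry in Proposition \ref{prop:rep}, the same is true when $\eta$ increases. The other variables in (\ref{eq:rep}) do not depend on $B$ or $\eta$, and $T_n=\min\{S_n,E_n/\theta_{J_n}\}$ is nonincreasing in $\lambda$. This proves the monotonicity.

In constructing $(\tau_n)$, symmetry lets us take the tick clock to have rate $\nu$. Then $n(t)-n(0)$ is at most the number of rings of this clock, and $\PP(n(0)=1)\le\nu/(\nu+\mu)$. This gives a coupling with $\tau_n\ge\tau_n^\infty$ for all $n$, and hence $\bD\ge\bD^\infty$. Since $m>1/\nu$,
\begin{equation}\label{eq:am}
(1-\alpha)m=\frac1{\mu+1/m}>\frac1{\mu+\nu}.
\end{equation}
By (\ref{eq:zeta}) and Lemma \ref{lem:z}(a), $\E\tau_{G_i}\le m/p_i-1/(\mu+\nu)$. On the other hand,
\begin{equation}\label{eq:tinf}
\E\tau^\infty_{G_i}=\frac1{\nu p_i}-\frac1{\mu+\nu}.
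\end{equation}
Subtraction gives (\ref{eq:gap}) and convergence in law. All moments converge because every $\bD$ is stochastically dominated by the one for $B=1$, whose moments are finite.

Finally, the first part of Appendix \ref{app:rep} applies to the non-EH transmitter, whose idle times are i.i.d. exponential of rate $\lambda$. It gives (\ref{eq:rep}) with the sequence $\tau^\infty$ for $\nu=\lambda$. Since (\ref{eq:tinf}) is strictly decreasing in $\nu$, the limit has this law exactly when $\nu=\lambda$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:cov}}\label{app:cov}
Take $(i,j)=(1,2)$, and put $\xi_l=\tau_{G_l}$. In (\ref{eq:rep}), condition on all the labels $J_n$. Then $(\tau_n)$ and the pairs $(S_n,T_n)$ remain mutually independent. The sum of the $S_n$ for source $l$ has conditional mean $G_l/\mu$, and $T_{G_l}$ has a constant conditional mean. By (\ref{eq:gexp}), $\Cov(S,T\mid J=l)=(\mu+\theta_l)^{-2}$. The sum for source $2$ contains $S_{G_1}$ exactly when $G_1<G_2$, which has probability $p_1/p$, and symmetrically for source $1$. The law of total covariance gives
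\begin{align}\label{eq:dec}
\Cov(\Delta_1,\Delta_2)={}&\Cov(\xi_1,\xi_2)+\frac{\Cov(\xi_1,G_2)+\Cov(\xi_2,G_1)}{\mu}\nonumber\\
&+\frac{\Cov(G_1,G_2)+\E\min\{G_1,G_2\}}{\mu^2}+\sum_{l=1}^2\frac{p_l}{p(\mu+\theta_l)^2}.
\end{align}

{\it The third term.} The probability $\PP(G_1>n,G_2>k)$ equals $(1-p)^k(1-p_1)^{n-k}$ for $k<n$, and $(1-p)^n(1-p_2)^{k-n}$ for $k\ge n$. Summing over $k\ge0$ and subtracting $(1-p_1)^n/p_2$ gives
\begin{equation}\label{eq:geo}
\Cov(1\{G_1>n\},G_2)=-\frac{p_1}{p_2}\big[(1-p_1)^n-(1-p)^n\big].
\end{equation}
Summing over $n\ge0$ gives $\Cov(G_1,G_2)=-1/p$. Since $\E\min\{G_1,G_2\}=1/p$, the third term vanishes.

{\it The second term.} We have $\xi_1=\sum_{n\ge0}(\tau_{n+1}-\tau_n)1\{G_1>n\}$. Lemma \ref{lem:z}(a) gives $z(p_1)-z(p)\ge(p_2/p_1)z(p)$. Thus, by (\ref{eq:geo}) and (\ref{eq:zeta}),
\begin{equation}\label{eq:second}
\Cov(\xi_1,G_2)=-\frac{p_1}{p_2}[\zeta(p_1)-\zeta(p)]\le-\alpha z(p)-(1-\alpha)\frac mp<-\frac1{\nu p}.
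\end{equation}
The last step uses $pz(p)\ge1/\nu$ and $m>1/\nu$. The same bound holds for $\Cov(\xi_2,G_1)$.

{\it The first term.} Condition on the branch of $(\tau_n)$. In the first branch, $\xi_l$ has mean $z(p_l)$, and the covariance is nonpositive by Lemma \ref{lem:z}(b). In the second, $\xi_l$ has mean $m/p_l-m$, and $\xi_1\xi_2=0$ whenever $J_1\in\{1,2\}$. By Lemma \ref{lem:z}(b), the covariance in this branch is at most
\[
\frac{m^2}{p_1p_2}\big[(1-p)-(1-p_1)(1-p_2)\big]=-m^2 .
\]
By Lemma \ref{lem:z}(a), the difference between the two branch means lies in $[0,m]$ for each $l$. Using (\ref{eq:am}),
\begin{equation}\label{eq:first}
\Cov(\xi_1,\xi_2)\le-(1-\alpha)m^2+\alpha(1-\alpha)m^2=-(1-\alpha)^2m^2<-\frac1{(\mu+\nu)^2}.
\end{equation}

Substituting (\ref{eq:second}) and (\ref{eq:first}) in (\ref{eq:dec}) proves (\ref{eq:cov}). For $\tau^\infty$, we have $m=1/\nu$ and $z(p)=m/p$, and $Z_1,Z_2$ are independent. Every inequality above then becomes an equality, so $\Cov(\Delta_1^\infty,\Delta_2^\infty)=\Gamma_{12}$. Sharpness follows from Theorem \ref{th:mono}. \hfill\IEEEQED

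\subsection{Proof of Theorem \ref{th:any}}\label{app:any}
(i) Let $(e,u)$ be the battery level and the busy indicator. Normalize the stationary weights by $\omega(0,0)=1$, and set $\omega(0,1)=0$. Balance across each battery level and at each idle state gives, for $1\le e\le B$,
\begin{align*}
\mu\,\omega(e,1)&=\eta\,[\omega(e-1,0)+\omega(e-1,1)],\\
\lambda\,\omega(e,0)&=\eta\,[\omega(e-1,0)+1\{e<B\}\,\omega(e,1)].
\end{align*}
These equations determine the weights recursively. Passing from $B$ to $B+1$ adds weight to $(B,0)$, $(B+1,0)$ and $(B+1,1)$, and changes nothing else. The two stationary states at time $0$ can therefore be coupled so that either they agree or the larger system is in one of these three states.

Drive both systems by the same Poisson clocks of rates $\eta$, $\lambda$ and $\mu$, and let $X$ be the time of the first update arrival. Just before $X$, the larger system has at least as much energy. Indeed, if the initial states agree, both systems see the same energy arrivals and the same delivery, if any. Otherwise, the larger system still holds at least $B$ packets. Just after $X$, each system is either serving the new update or idle with an empty battery.

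From $X$ on, let $n_1$ count deliveries, and put $n_2=n_1+u$ and $n_3=n_1+e$. These counters increase at rates $\mu$, $\lambda$ and $\eta$ under the respective conditions
\[
n_1<n_2,\qquad n_2<\min\{n_1+1,n_3\},\qquad n_3<n_1+B .
\]
They are ordered at $X$. By Lemma \ref{lem:couple}, $n_1(t)$ is at least as large in the larger system, where $n_1(t)=0$ for $t\le X$. Now $n_1(t)$ counts exactly the updates both generated and delivered in $(0,t]$. Under LCFS-PS, their sources are i.i.d. and independent of the clocks. By stationarity, $\PP(\Delta_i>t)=\E[(1-p_i)^{n_1(t)}]$, which proves (i).

(ii) Take $K=\{i\}$, put $\delta=\lambda\mu/\eta^2$, and let $\eta\to\infty$. By (\ref{eq:gexp}) and (\ref{eq:a}),
\[
\delta^{-1}A(\delta y)\to\begin{bmatrix}1&p_i\\0&1-p_i\end{bmatrix},\qquad
\delta V(\delta y)\to\begin{bmatrix}\dfrac1{1-y}&\;\dfrac1{1-y}-\dfrac1{1-p_i-y}\\[2mm]0&\dfrac1{1-p_i-y}\end{bmatrix},
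\]
uniformly for complex $|y|\le(1-p_i)/2$ and bounded complex $s$. By Cauchy's formula, $\delta^{k+1}[x^k]V(x)$ tends to the $k$-th Taylor coefficient of the second limit. The term $k=B-2$ therefore dominates in (\ref{eq:U}). With $\chi=(1-p_i)^{B-1}$,
\begin{equation}\label{eq:Ulim}
\delta^{B-1}(U_0,U_1,U_2)\to(1,\;\chi^{-1},\;\chi^{-1}-1).
\end{equation}
The functions $\gamma$ and $d$ do not depend on $\eta$, and $\gamma(0)=d(0)=p_i$. So the rational function (\ref{eq:w}) converges to $1-\chi+\chi\gamma(s)/d(s)$, uniformly on a complex disc around $0$. Its derivative at $0$ converges as well, and $-w'(0)$ tends to the left side of (\ref{eq:cond}).

Condition (\ref{eq:cond}) for $B$ implies the same condition for $B+1$. Hence the factor $-w'(0)-\kappa_i$ in (\ref{eq:mean}) has a strictly negative limit for both capacities. By (\ref{eq:Ulim}), the ratio of $P_0$ at capacity $B+1$ to $P_0$ at capacity $B$ tends to zero. For large $\eta$, (\ref{eq:mean}) therefore gives
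\[
\E\Delta_i^{(B)}-\bar\Delta_i<\E\Delta_i^{(B+1)}-\bar\Delta_i<0,
\]
which proves (ii). \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{yateskaul} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp. 1807--1827, 2019.
\bibitem{yates20} R.~D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, pp. 5712--5728, 2020.
\bibitem{molt22} M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``Moment generating function of age of information in multi-source M/G/1/1 queueing systems,'' arXiv:2201.10991, 2022.
\bibitem{molt25} M.~Moltafet, H.~R. Sadjadpour, Z.~Rezki, M.~Codreanu, and R.~D. Yates, ``Multi-source M/G/1/1 queues with probabilistic preemption,'' arXiv:2512.03241, 2025.
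\bibitem{akar} N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{jiang} Y.~Jiang, K.~Tokuyama, Y.~Wada, and M.~Yajima, ``Correlation coefficient analysis of the age of information in multi-source systems,'' arXiv:2009.11067, 2020.
\bibitem{miyoshi} Y.~Jiang and N.~Miyoshi, ``Joint performance analysis of ages of information in a multi-source pushout server,'' arXiv:2006.03404, 2020.
\bibitem{joint} M.~A. Abd-Elmagid and H.~S. Dhillon, ``Joint distribution of ages of information in networks,'' arXiv:2205.07448, 2022.
\bibitem{farazi} S.~Farazi, A.~G. Klein, and D.~R. Brown, ``Average age of information for status update systems with an energy harvesting server,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2018.
\bibitem{zheng} X.~Zheng, S.~Zhou, Z.~Jiang, and Z.~Niu, ``Closed-form analysis of non-linear age of information in status updates with an energy harvesting transmitter,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, no.~8, pp. 4129--4142, 2019.
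\bibitem{single} M.~A. Abd-Elmagid and H.~S. Dhillon, ``Closed-form characterization of the MGF of AoI in energy harvesting status update systems,'' arXiv:2105.07074, 2021.
\bibitem{daniel} C.~Daniel Jr. and A.~Arafa, ``Timely updating with intermittent energy and data for multiple sources over erasure channels,'' arXiv:2109.07459, 2021.
\bibitem{source} M.~A. Abd-Elmagid and H.~S. Dhillon, ``Age of information in multi-source updating systems powered by energy harvesting,'' arXiv:2109.07605, 2021.
\bibitem{takagi} H.~Takagi, \emph{Queueing Analysis, Vol.~2: Finite Systems}. North-Holland, 1993.
\bibitem{weber} R.~R. Weber, ``The interchangeability of $\cdot$/M/1 queues in series,'' \emph{J. Appl. Probab.}, vol.~16, pp. 690--695, 1979.
\bibitem{cps} X.~Chao, M.~Pinedo, and K.~Sigman, ``On the interchangeability and stochastic ordering of exponential queues in tandem with blocking,'' \emph{Probab. Eng. Inf. Sci.}, vol.~3, 1989.
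\bibitem{chao} X.~Chao, ``On the departure processes of M/M/1/N and GI/G/1/N queues,'' \emph{Adv. Appl. Probab.}, vol.~24, 1992.
\bibitem{tw} P.~Tsoucas and J.~Walrand, ``On the interchangeability and stochastic ordering of $\cdot$/M/1 queues in tandem,'' \emph{Adv. Appl. Probab.}, vol.~19, no.~2, 1987.
\bibitem{lazy} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp. 7492--7508, 2017.
\bibitem{bb} F.~Baccelli and P.~Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed. Springer, 2003.
\end{thebibliography}
\end{document}
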